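# Lockstep Reanalyze: Computing ReZero's Backward-view Targets in 2N Batched Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

ReZero saves simulations by searching a stored trajectory from its end and handing each root value to the preceding search. The searches must then wait for one another. With $H$ states and $N$ simulations per search, this can take order $HN$ consecutive rounds of model calls, where MuZero takes $N$. We ask whether the waiting is necessary. For ReZero's published selection rule, with bounded returns and no tree-wide value normalization, we give a schedule that returns exactly the same visit counts and root values in at most $2N$ batched rounds, for every $H$.

If priors are bounded below and running means concentrate at the square-root rate, the schedule also keeps ReZero's savings. It uses $1+o(1)$ times as many simulations under a fixed action gap. Without a gap, it uses polylogarithmically many times as many for most exploration constants. In the worst case, for discounts $\gamma\le1-2/\sqrt N$, a factor $O((1-\gamma)^{-2/3})$ suffices. This order is optimal in the bandit view of search: below it, every exact schedule needs a number of rounds linear in $H$.

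## 1 Introduction

Agents of the MuZero family learn from targets produced by Monte Carlo Tree Search (MCTS), and they refresh old targets by searching stored states again (Schrittwieser et al., 2020; 2021). This *reanalyze* process has two costs. One is the number of simulations. The other is the number of consecutive batches into which the simulations can be packed.

ReZero (Xuan et al., 2024) lowers the first cost at the expense of the second. It scores the logged action by the root value already found at the next state, and never searches that action's sub-tree. In exchange, states of the same trajectory no longer share a batch. Its authors report that this loss of parallelism, taken alone, makes the algorithm slower. They respond by reanalyzing the entire buffer at once, which fills the batches with more trajectories but leaves each trajectory sequential.

*Does the backward view have to be computed backward?* The passed value is a real number that depends on the later searches, and it decides which simulations the current search makes. Running every simulation that might be needed removes the dependency, but it also removes the savings.

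We show that the simulations can be chosen before the passed values are known. Our contributions, in the model of Section 3, are as follows:

- We design *lockstep reanalyze*, which reproduces ReZero's output in $2N$ rounds with no statistical assumption and no new hyper-parameter.
- Assuming concentration and priors bounded below, we bound its extra simulations under an action gap, for most exploration constants, and in the worst case.
- We prove a matching worst-case lower bound for $\gamma\le 1-2/\sqrt N$. It applies to all exact schedules, including randomized ones.

## 2 Related Work

### 2.1 Analysis of MCTS-based Algorithms

Kocsis and Szepesvári (2006) model a root as a non-stationary bandit whose running means concentrate. Xuan et al. (2024) use this model to bound visit counts in one search with a reused value. Such concentration is not automatic in deep trees (Shah et al., 2019), so our exactness and round bounds do not use it. Grill et al. (2020) approximate visit counts by the solution of a regularized optimization problem. Their formula suggests the recursion in Section 4.1.

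### 2.2 Parallel Search

Virtual loss (Chaslot et al., 2008) and Particle MCTS (Oren et al., 2026) parallelize one tree by changing how simulations are selected. The closest work is Speculative MCTS (Cheng et al., 2024). It starts the search for a later move from a guess of the current move, and estimates the resulting latency with a Markov-chain model. We instead certify a superset of the required simulations, so no search is restarted and the round bound holds on every input.

Gonzalez et al. (2025) evaluate nonlinear recursions in parallel when perturbations decay. ReZero's one-step map is discontinuous and can retain information indefinitely, as our lower bound shows.

Our first pass adapts successive elimination (Even-Dar et al., 2006), with a radius of the shape $\sqrt N/n$ used by Simchi-Levi et al. (2022). Our lower bound reduces from pointer chasing, a standard source of round lower bounds (Nisan and Wigderson, 1993; see Huseynzade, 2025, for a query version). The new part is its embedding in ReZero's search.

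## 3 Preliminaries

### 3.1 ReZero

A trajectory has steps $t=1,\dots,H$, a discount $\gamma\in(0,1]$, and rewards $r_t\ge0$ with $\sum_{j\ge t}\gamma^{j-t}r_j\le1$ for all $t$. A final value $m_{H+1}\in[0,1]$ is given. If an ordinary search supplies it, that search adds $N$ rounds to every backward-view schedule.

At step $t$, the actions other than the logged one form a nonempty set $A_t$ of *alternatives*, with priors $P_{t,a}\ge p>0$. The exploration constant is $c\in[1,2]$. Put
$$b_{t,a}=cP_{t,a}\in[p,2],\qquad U_t=\sum_{a\in A_t}P_{t,a}\le 1 .$$
Then $|A_t|\le U_t/p$.

Successive simulations through alternative $a$ return a *stream* of $N$ numbers in $[0,1]$. Let $\hat\mu_{t,a}(n)$ be the mean of its first $n$ entries, with $\hat\mu_{t,a}(0)=0$. At time $s=0,\dots,N-1$, the logged action and an alternative with $n$ visits have the respective scores
$$x_t=r_t+\gamma m_{t+1},\qquad I_{t,a}(n,s)=\hat\mu_{t,a}(n)+\frac{b_{t,a}\sqrt s}{1+n}.\tag{1}$$
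The highest score wins, with ties broken by a fixed order. The logged action returns $x_t$ without a model call. An alternative returns the next entry of its stream. The root value $m_t$ is the mean of the $N$ returns. Since $m_t\le\max\{x_t,1\}$, induction gives $0\le x_t\le2$.

Write $n_{t,a}$ for the final visit counts and $W=\sum_{t}\sum_{a\in A_t}n_{t,a}$ for ReZero's work.

### 3.2 Bandit-view Scheduling

Under rule (1), without tree-wide normalization, a sub-tree evolves using only its own statistics. Once its random seed is fixed, its stream does not depend on when it is read. We treat streams as black boxes.

In one *round*, a schedule reads the next entry of any set of streams. This represents one batch of simulations. Arithmetic between rounds is not charged. A schedule is *exact* if it always outputs ReZero's counts $n_{t,a}$ and values $m_t$. If it reads $Q$ entries in total, its *overhead* is $Q/W$.

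ReZero itself has overhead 1 and takes $W$ rounds. Reading everything takes $N$ rounds, but its overhead can be of order $\sqrt N$.

For $\rho\ge1$, an instance is **$\rho$-regular** if there are centres $\mu_{t,a}\in[0,1]$ with
$$|\hat\mu_{t,a}(n)-\mu_{t,a}|\le\sqrt{\rho/n}\qquad(1\le n\le N).\tag{2}$$
Xuan et al. assume that each one-sided deviation of size $\epsilon$ has probability at most $\exp(-\epsilon^2n/C_0^2)$. By a union bound, their assumption gives (2) with probability at least $1-\delta$ for
$$\rho=\max\{1,\ C_0^2\log(2HN/(p\delta))\}.$$
No independence is needed. Throughout, $C$ denotes constants depending only on $p$.

## 4 Method

Section 4.1 describes the schedule, Section 4.2 bounds its cost, and Section 4.3 gives the lower bound. All proofs are in Appendix A.

### 4.1 Lockstep Reanalyze

The design starts from a heuristic. When the logged action is best, rule (1) visits alternative $a$ until its total shortfall below $x_t$ is about $b_{t,a}\sqrt N$. The root value is then about $x_t-cU_t/\sqrt N$, whatever the alternatives are worth. Otherwise the root value is near that of the best alternative.

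Accordingly, for $\lambda>0$ and numbers $\nu_{t,a}$ attached to some set of streams, define $v_{H+1}=m_{H+1}$ and
$$y_t=r_t+\gamma v_{t+1},\qquad \alpha_t=\max\{y_t,\ \max_a\nu_{t,a}\},\qquad v_t=\alpha_t-\frac{\lambda U_t}{\sqrt N}.\tag{3}$$
An empty maximum is $-\infty$. We call $\alpha_t(\lambda,\nu)$ the *level* of step $t$. Through (3), streams at different steps can compete before any search has finished.

**Algorithm 1: Lockstep reanalyze**

1. **Race.** Make all streams active. For each power of two $n=1,2,4,\dots$ below $N$, read the active streams to length $n$. Compute $\alpha_t(c,\hat\mu(n))$ over the active streams, and deactivate those with
$$\hat\mu_{t,a}(n)+\frac{b_{t,a}\sqrt N}{4n}<\alpha_t(c,\hat\mu(n)).$$
After the last test, read the *survivors* to length $N$.

2. **Certify.** Set $\underline m_{H+1}=m_{H+1}$. For $t=H,\dots,1$ and $0\le s<N$, compute
$$\ell_t(s)=\max\Big\{r_t+\gamma\underline m_{t+1},\ \max_{a\text{ survivor}}\min\big\{1,\min_{0\le n<N}I_{t,a}(n,s)\big\}\Big\},$$
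$$\underline m_t=\frac1N\sum_{s=0}^{N-1}\ell_t(s)-\frac{cU_t}{\sqrt N}-\frac{2|A_t|}N .$$

3. **Complete.** In parallel, extend each stream as long as its current length $n$ satisfies $I_{t,a}(n,s)\ge\ell_t(s)$ for some $s$ with $n\le s<N$.

4. **Replay.** Run ReZero on the stored entries.

Only steps 1 and 3 call the model. An error in the race can cost extra simulations, but it cannot change the output.

### 4.2 Theoretical Analysis

**Theorem 1.** On every instance of Section 3.1, regular or not, Algorithm 1 is exact and uses at most $2N$ rounds.

Define the effective horizon $\mathcal H=\min\{H,\ 1/(1-\gamma),\ \sqrt N\}$.

**Theorem 2.** On $\rho$-regular instances with $N\ge C$, Algorithm 1 satisfies the following bounds.

**(a) Action gap.** Fix $p$ and $\Delta>0$. Suppose that at every step the largest of the numbers $y_t(c,\mu)$ and $\mu_{t,a}$, $a\in A_t$, exceeds all the others by at least $\Delta$. If $N\to\infty$ and $\rho=o(N^{1/4})$, then, uniformly in $H$ and $\gamma$,
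$$Q\le(1+o(1))\,W .$$

**(b) Most exploration constants.** Fix $N$, $\rho$, $\gamma$, the rewards, priors, centres and final value. For every $\delta\in(0,1)$ there is a subset of $[1,2]$ of measure at most $\delta$ such that, for every $c$ outside it and all streams satisfying (2),
$$Q\le C\rho\,\delta^{-2}(\log N)^2\,W .$$

**(c) Worst case.** For every $c\in[1,2]$,
$$Q\le C\big(\rho+\rho^{1/3}\mathcal H^{2/3}\big)W .$$

### 4.3 The Price of Parallelism

The term $\mathcal H^{2/3}$ has a concrete source. A few high returns at the very end of a search lift its root value slightly above (3). These lifts accumulate along the trajectory and can decide which earlier searches are expensive. No schedule avoids this effect.

**Theorem 3.** There is an absolute constant $\kappa>0$ with the following property. Let
$$\gamma\le1-2/\sqrt N,\qquad 1\le\Gamma\le\kappa(1-\gamma)^{-2/3}.$$
Consider 1-regular instances with two actions, uniform priors and $c=2$. There is an integer $\Lambda=O(\Gamma^{7/2})$ such that, for every multiple $H$ of $\Lambda$, any exact randomized schedule with $\mathbb E Q\le\Gamma W$ on all these instances needs at least
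$$\frac{HN}{22\Lambda}$$
expected rounds on one of them.

On this class, Theorems 1 and 2(c) give $2N$ rounds at overhead $O((1-\gamma)^{-2/3})$. A sufficiently small constant multiple of that overhead forces a number of rounds linear in $H$. At $\gamma=1-2/\sqrt N$, the threshold is $\Theta(N^{1/3})$.

## 5 Toy Case

Take two actions, uniform priors and $\gamma=1/2$. On a fixed fraction $\epsilon>0$ of the steps, the logged action is a mistake: $r_t=0$ and the alternative always returns 1. On the other steps, $r_t=1/2$ and the alternative always returns 0. The gap condition holds with $\Delta=1/4$ for large $N$. Theorem 2(a) and its proof give the following costs, for any placement of the mistakes.

| Method | Simulations | Rounds | Computes ReZero's targets |
|---|---|---|---|
| MuZero reanalyze | $HN$ | $N$ | no |
| Read everything, then replay | $HN$ | $N$ | yes |
| ReZero | $(1+o(1))\epsilon HN$ | $(1+o(1))\epsilon HN$ | yes |
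| Lockstep reanalyze | $(1+o(1))\epsilon HN$ | $\le2N$ | yes |

## 6 Conclusion and Limitation

The simulations of a backward-view pass can be batched across the whole trajectory without changing any target. Under concentration, this costs asymptotically nothing when actions are separated by a fixed gap, and we have determined the worst-case price for $\gamma\le1-2/\sqrt N$.

We ran no experiments, and Theorem 2 does not predict a speedup at budgets such as $N=50$. The scalar bookkeeping remains sequential in $H$, and the round count presumes that wide batches fit on the device. Implementations with tree-wide min-max normalization couple the streams and fall outside our model. Theorem 3 concerns adversarial regular streams. Whether independent, identically distributed returns allow constant overhead for every $c$ remains open.

## A Proof Materials

We omit the indices $t,a$ when they are fixed.

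### A.1 Exactness

**Proof for Theorem 1.** We show $\underline m_t\le m_t$ by backward induction. Assume it for $t+1$. The winning score at time $s$ is at least $x_t$ and at least the current score of every survivor. It is therefore at least $\ell_t(s)$. Moreover, $\ell_t$ is nondecreasing and at most 2.

Suppose alternative $a$ is last selected at time $s_a$, when it has $n=n_{t,a}-1$ visits. Multiplying $I(n,s_a)\ge\ell_t(s_a)$ by $n$ gives $n\hat\mu(n)\ge n\ell_t(s_a)-b\sqrt N$. Its last return is nonnegative, so its returns sum to at least
$$n_{t,a}\,\ell_t(s_a)-b\sqrt N-2\ \ge\sum_{s:\ a\text{ selected}}\ell_t(s)-b\sqrt N-2 .$$
When the logged action wins at time $s$, it returns $x_t\ge\ell_t(s)$. Summing over all actions proves $m_t\ge\underline m_t$.

Suppose step 3 leaves a stream at length $q<N$. ReZero could read entry $q+1$ only at a time $s\ge q$ with $I(q,s)\ge\ell_t(s)$, and no such time exists. So the replay has every entry it needs. Steps 1 and 3 take at most $N$ rounds each. ∎

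### A.2 Upper Bounds on the Overhead

**Lemma A.** The level $\alpha_t(\lambda,\nu)$ is nonincreasing in $\lambda$. It is nondecreasing and 1-Lipschitz in $\nu$ for the maximum norm. If $\nu\le1$, then $\alpha_t\le2$, and for $1/2\le\lambda\le\lambda'$,
$$\alpha_t(\lambda,\nu)-\alpha_t(\lambda',\nu)\le\frac{\lambda'-\lambda}{\sqrt N}\min\Big\{H,\ \frac1{1-\gamma},\ 2\big(2-\alpha_t(\lambda,\nu)\big)\sqrt N\Big\}.$$

*Proof.* Unrolling (3) writes $\alpha_t$ as a maximum of terms $g-\lambda\Sigma/\sqrt N$. Here $g$ is a discounted sum of rewards ending in one entry of $\nu$ or in $m_{H+1}$, and
$$0\le\Sigma=\sum_{i=t+1}^j\gamma^{i-t}U_i\le\min\{H,1/(1-\gamma)\}$$
for some $j\le H$. This gives monotonicity and the Lipschitz property. If $\nu\le1$, then $g\le2$, so the maximizing term at $\lambda$ has $\Sigma\le(2-\alpha_t)\sqrt N/\lambda$. Evaluate that term at $\lambda'$. ∎

Assume (2) for the rest of this subsection. Write $\alpha_t(\lambda)$, $y_t(\lambda)$, $v_t(\lambda)$ for (3) computed from all the centres. For each stream, put
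$$G(\lambda)=\sqrt N\,(\alpha_t(\lambda)-\mu_{t,a})\in[0,2\sqrt N].$$
For $0<\eta\le1/2$, Lemma A gives
$$G((1-\eta)c)\le G(c)+8\eta\mathcal H.\tag{4}$$

We also use the following bound, valid for $0\le n<N$ and $s\ge1$:
$$I(n,s)\ge\mu-\frac{\rho}{2p\sqrt s}.\tag{5}$$
For $n\ge1$, it follows from $\sqrt{\rho/n}\le b\sqrt s/(2n)+\rho/(2b\sqrt s)$. For $n=0$, use the same inequality with $n=1$, together with $\mu\le\sqrt\rho$.

**Lemma B.** If Algorithm 1 reads $q$ entries of a stream, then
$$q\,G(c)\le bN+C\rho\sqrt{Nq}.\tag{6}$$

*Proof.* Inequality (6) is equivalent to
$$\alpha_t(c)-\mu\le b\sqrt N/q+C\rho/\sqrt q.\tag{7}$$

*The race.* Call the levels computed from the centres of the active streams the *restricted levels*. At the test at length $n$, they are within $\sqrt{\rho/n}$ of the empirical levels.

A deactivated stream lies strictly below its empirical level, so the deletions change no empirical level. They therefore lower each restricted level by at most $2\sqrt{\rho/n}$. If $2\sqrt{\rho/n}\le p\sqrt N/(4n)$, every deleted centre also lies strictly below its restricted level, and no restricted level changes. In all other tests, $2\sqrt{\rho/n}<16\rho/(p\sqrt N)$.

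Summing this geometric series shows that the restricted levels always stay above $\alpha_t(c)-C\rho/\sqrt N$. A stream read to length $q\ge2$ in the race passed a test at some $n\ge q/2$. Hence
$$\alpha_t(c)-\mu\le C\rho/\sqrt N+2\sqrt{\rho/n}+b\sqrt N/(4n),$$
which implies (7). For $q=1$, (7) is trivial.

*The certificate.* Averaging (5) over $s$, and bounding the loss at $s=0$ by 1, shows that the mean of $\ell_t$ is at least
$$\nu_{t,a}:=\mu_{t,a}-\frac{2\rho}{p\sqrt N}$$
for every survivor $a$. Put $c'=c+2/(p\sqrt N)$. Since $|A_t|\le U_t/p$, backward induction gives $\underline m_t\ge v_t(c',\nu)$.

The analysis of the race gives $\alpha_t(c,\nu)\ge\alpha_t(c)-C\rho/\sqrt N\ge-C\rho/\sqrt N$. By Lemma A, replacing $c$ with $c'$ loses at most a further $C\rho/\sqrt N$. Using (5) again, for $s\ge1$,
$$\ell_t(s)\ge\alpha_t(c',\nu)-\frac{\rho}{2p\sqrt s}\ge\alpha_t(c)-\frac{C\rho}{\sqrt s}.$$

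*The completion.* If step 3 reads entry $q$, then $q\ge2$ and $I(q-1,s)\ge\ell_t(s)$ for some $s$ with $q/2\le s<N$. The last display and (2) give (7). ∎

**Lemma C.** For $0<\eta\le1/2$, ReZero's root values satisfy
$$m_t\le v_t((1-\eta)c)+\frac{C\rho}{\eta^2\sqrt N}.$$

*Proof.* Fix a step. Let $\beta=\max_a\mu_a$ and $Z=C_1\rho/\eta^2$, where $C_1$ is large in terms of $p$.

First suppose $x\ge\beta+Z/\sqrt N$. Then $Z\le2\sqrt N$. An alternative selected with $n\ge1$ visits satisfies
$$Z/\sqrt N\le\sqrt{\rho/n}+2\sqrt N/n .$$
Since $Z\ge\rho$, this gives $n\le4N/Z$. Thus every final count satisfies $n_a\le6N/Z$, and the logged action wins at some time $s\ge N(1-8/(pZ))$.

Define the shortfall $D_a(k)=k(x-\hat\mu_a(k))$. If $a$ has $n$ visits at that time, then $I_a(n,s)\le x$ gives $D_a(n)\ge b_a\sqrt s-2$. By (2), $D_a(k)$ is within $\sqrt{\rho k}$ of the increasing function $k(x-\mu_a)$. Therefore
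$$D_a(n_a)\ge b_a\sqrt s-2-2\sqrt{\rho n_a}\ge b_a\sqrt N\big(1-C\sqrt{\rho/Z}\big),$$
where $C$ does not depend on $C_1$. For large $C_1$, this is at least $(1-\eta)b_a\sqrt N$. Hence
$$m=x-\frac1N\sum_aD_a(n_a)\le x-\frac{(1-\eta)cU}{\sqrt N}.$$

If instead $x<\beta+Z/\sqrt N$, then (2) and Cauchy–Schwarz give $m\le\beta+(Z+\sqrt{\rho/p})/\sqrt N$.

In both cases,
$$m\le\max\{x,\beta+\varepsilon\}-\frac{(1-\eta)cU}{\sqrt N},\qquad \varepsilon=\frac{C\rho}{\eta^2\sqrt N}.$$
If $m_{t+1}\le v_{t+1}+\varepsilon$, then $x_t\le y_t+\varepsilon$, and this inequality gives $m_t\le v_t+\varepsilon$. Backward induction finishes the proof. ∎

**Lemma D.** For $0<\eta\le1/2$, ReZero's counts satisfy
$$n_{t,a}+1\ge\frac{(1-\eta)\,bN}{G((1-\eta)c)+C\rho/\eta^2}.\tag{8}$$
Moreover, $n_{t,a}\ge1$ when $N\ge C$.

*Proof.* If $\eta N<2$, (8) is trivial for large $C$. Otherwise consider the last $\lfloor\eta N/2\rfloor\ge\eta N/4$ simulations. Either the logged action wins one of them, or some alternative wins one while its count $k$ satisfies $k+1\ge p\eta N/4$.

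For all $k\ge0$ we have $|\hat\mu(k)-\mu|\le\sqrt{2\rho/(k+1)}$. So at some time $s\ge(1-\eta/2)N$, the winning score is at most
$$\max\{x_t,\max_{a'}\mu_{t,a'}\}+\frac{C\rho}{\eta\sqrt N}\le\alpha_t((1-\eta)c)+\frac{C\rho}{\eta^2\sqrt N},$$
where the inequality uses Lemma C.

Let $a$ have $n\le n_{t,a}$ visits at this time, and put $\tau=(n+1)/N$. Its score does not exceed the winning score, so
$$(1-\eta/2)b\le\tau\big(G((1-\eta)c)+C\rho/\eta^2\big)+\sqrt{2\rho\tau}.$$
Now $\sqrt{2\rho\tau}\le\eta b/2+\rho\tau/(\eta b)$ yields (8).

For $\eta=1/2$, the same winning score is also at most $2+C/\sqrt N$. An unvisited alternative would score at least $p\sqrt{3N/4}$, which is larger when $N\ge C$. ∎

**Proof for Theorem 2.** Since $q\le N$, inequality (6) implies
$$q\,(G(c)+\rho)\le C\rho N.\tag{9}$$

**(a)** Take $\eta=N^{-1/8}$. Suppose first that the stream's centre is not the largest number at its step. Then $\Delta\sqrt N\le G(c)\le2\sqrt N$. Solving (6) gives
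$$\sqrt q\le\sqrt{bN/G(c)}+C\rho\sqrt N/G(c)=(1+o(1))\sqrt{bN/G(c)}.$$
By (4) and (8), $n_{t,a}\ge(1-o(1))bN/G(c)$. Thus $q\le(1+o(1))n_{t,a}$, and $n_{t,a}\le q=O(\sqrt N)$.

Now suppose the centre is the largest number. The other alternatives receive $O(\sqrt N)$ visits. Lemmas A and C give $x_t\le y_t(c)+o(1)\le\mu_{t,a}-\Delta/2$. By (5), the logged action can win only at times $s\le\rho^2/(p\Delta)^2=o(N)$. So $n_{t,a}=N-o(N)$, and again $q\le(1+o(1))n_{t,a}$.

All these estimates are uniform over streams, $H$ and $\gamma$. Summing them proves (a).

**(b)** Let
$$F(\lambda)=\sum_{t,a}\frac1{G_{t,a}(\lambda)+\rho}.$$
By (9) and Lemma D,
$$Q\le C\rho NF(c),\qquad W\ge\eta^2NF((1-\eta)c)/C .$$
The function $F$ depends only on the fixed data. It is nondecreasing, and $F(2)/F(1/2)\le1+2\sqrt N$. Consequently,
$$\int_1^2\log\frac{F(c)}{F((1-\eta)c)}\,\frac{dc}c=\int_{2(1-\eta)}^2\log F(\lambda)\frac{d\lambda}\lambda-\int_{1-\eta}^1\log F(\lambda)\frac{d\lambda}\lambda\le2\eta\log(1+2\sqrt N).$$
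The logarithm in the first integral is nonnegative, so it exceeds 1 on a set of measure at most $4\eta\log(1+2\sqrt N)$. Choose $\eta$ to make this measure bound equal to $\delta$. Outside the set, $Q\le C\rho\eta^{-2}W$.

**(c)** By (4), (9), Lemma D and $q\le N$,
$$\frac q{n_{t,a}}\le\frac{Cq}N\Big(G(c)+\eta\mathcal H+\frac\rho{\eta^2}\Big)\le C\Big(\eta\mathcal H+\frac\rho{\eta^2}\Big).$$
Take $\eta=\min\{1/2,(\rho/\mathcal H)^{1/3}\}$. ∎

### A.3 The Lower Bound

We make the backward pass execute a finite-state program. Set
$$w=\lceil528\Gamma\rceil,\qquad u=\frac1{10\sqrt w},\qquad\omega=\frac u{100},\qquad\theta=\frac\omega{2w},\qquad J=\Big\lceil\frac{w-4}u\Big\rceil .$$
By choosing $\kappa$ small, we may assume that $(1-\gamma)w^{3/2}$ and $w^3/N$ are below any required absolute constant.

Put $h_j=4+ju$, so that $w\le h_J\le w+u$. A *state* has a tier $j\in\{0,\dots,J\}$, a pointer $i\in\{0,\dots,w-1\}$ and a flag $e\in\{0,1\}$. We identify it with the number
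$$z=h_j+\theta(i+we)\in[h_j,h_j+\omega),$$
and it represents the score $x=1/2+z/\sqrt N$.

Each step has one alternative, with $b=1$, and the reward
$$r=\frac{1-\gamma}2+\frac{\gamma-3u}{\sqrt N}\in[0,1-\gamma].$$
The reward condition of Section 3.1 therefore holds. A root value $1/2+(z-1+\phi)/\sqrt N$ passes on the score represented by
$$z'=\gamma(z+\phi)-3u.\tag{10}$$

**Lemma E.** Fix $j\ge1$. Let $\Phi$ map the states of tiers 0 and $j$ to states. Suppose it changes the tier by at most one and is a translation on tier $j$. Then some 1-regular stream with centre $1/2$ has the following properties:

1. The step sends each of these states $z$ exactly to $\Phi(z)$.
2. From tier $j$, the search reads at most $2N/h_j$ entries.
3. The first $\lfloor N/5\rfloor$ entries do not depend on the values of $\Phi$ on tier 0.

*Proof.* Define $\phi(z)=(\Phi(z)+3u)/\gamma-z$. We have $|\Phi(z)-z|\le u+\omega$ and $0\le(1/\gamma-1)(\Phi(z)+3u)\le u/2$. Hence $\phi(z)\in[u,5u]$.

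We specify the stream by its partial sums $n/2+\sqrt Nf(n)$, with $f\ge0$ and $f(0)=0$. Put $D_z(n)=zn/N-f(n)$. With $n\ge1$ visits at time $s$, the alternative wins if
$$(1+1/n)D_z(n)<\sqrt{s/N},\tag{11}$$
and loses if the strict inequality is reversed. With no visits, it loses only at $s=0$. A final count $n$ gives the root value $1/2+(z-D_z(n))/\sqrt N$. By (10), it suffices to arrange $D_z(n)=1-\phi(z)$ at the final count.

*Construction.* For each $h\in\{h_0,h_j\}$, define a gate $k$ by $k+1=\lfloor N/(h+2\omega)\rfloor$, and set $f(k)=0$. For a state $z$ of that tier, put $\zeta=(k+1)z/N$. Then
$$1-\frac{3\omega}h\le\zeta\le1-\frac\omega{h+2\omega}.$$
Let $T_z\in[N\zeta^2,N\zeta^2+1]$ be the first time at which the alternative would win with $k$ visits, and set $n_z=k+N-T_z$. Since $\theta N/h$ is large,
$$\frac{\omega N}{2h}\le n_z-k\le\frac{6\omega N}h,\qquad n_z-n_{z+\theta}\ge\frac{\theta N}h.\tag{12}$$
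The second bound concerns consecutive states of the tier. Prescribe
$$f(n_z)=zn_z/N-1+\phi(z)\in[u/2,\,6u],\qquad f\big(k+\lceil7\omega N/h\rceil\big)=0 .$$
Interpolate linearly between the prescribed points of each tier, and set $f=0$ elsewhere.

The bump for $h$ lies between $N/(h+2\omega)-2$ and $(1+7\omega)N/h$. Since $h_j\ge4+100\omega$, the two bumps are disjoint. The bump of tier 0 begins after $N/5$, which proves property 3.

*Validity.* Wherever $f(n)>0$, we have $n\ge N/(2w)$. So $f(n)\le6u\le\sqrt{n/N}$, which is 1-regularity.

On the first and last segments of a bump, (12) bounds the absolute slope by $1200h/N$. Between consecutive points $n_z$, it bounds the absolute slope by
$$\frac zN+\frac hN\Big(1+\frac{|\phi(z)-\phi(z+\theta)|}\theta\Big).$$
On tier 0, $h=4$ and the last ratio is at most $800w$. On tier $j$, that ratio is $1/\gamma-1\le1$. All slopes are thus $O(w/N)$, and the entries $1/2+\sqrt N(f(n)-f(n-1))$ lie in $[0,1]$.

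*The count at time $T_z$ is $k$.* By definition of $T_z$, it cannot exceed $k$. Let $s<T_z$ be the last earlier win of the logged action, and let $n$ be the count at that time. If $n=k$, we are done. If $n<k$, then (11) and $f\ge0$ give
$$s\le\frac{(n+1)^2z^2}N\le N\zeta^2\,\frac{n+1}{k+1}.$$
This also holds for $n=0$, where $s=0$. Since $N\zeta^2/(k+1)=\zeta z\ge2$, the alternative then wins
$$T_z-s-1\ge2(k-n)-1\ge k-n$$
times before $T_z$. So it reaches the gate.

*The alternative wins from time $T_z$ onward.* At every point $n_{z'}$ of the same tier,
$$f(n_{z'})\ge u/2\ge z(n_{z'}-k)/N .$$
By interpolation, $D_z(n)\le D_z(k)$ for $k\le n\le n_z$. As $D_z(k)>0$, condition (11) holds at all remaining times after $T_z$. The final count is therefore $n_z$, where $D_z(n_z)=1-\phi(z)$. This proves property 1, and (12) gives property 2. ∎

**Lemma F.** Let $\pi_1,\dots,\pi_M$ be independent uniform permutations of $\{0,\dots,w-1\}$, with $w\ge4$. Define $i_1=0$ and $i_{d+1}=\pi_d(i_d)$. Suppose an algorithm asks for $V$ values $\pi_d(i)$ in $B$ adaptive batches and always outputs this path. Then
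$$\mathbb EB+4\,\mathbb EV/w\ge M .$$

*Proof.* Whenever a batch brings the number of requested values of a permutation to at least $w/2$, reveal that whole permutation. At most $2V$ values are revealed in total. View them as edges between layers $1,\dots,M+1$, where they form disjoint paths.

Call the end of the revealed path from $i_1$ the *frontier*. Unless the frontier is in the last layer, its successor is uniform on more than $w/2$ unused vertices. An algorithm that never errs must therefore bring it to the last layer.

The frontier moves only in a batch that reveals its outgoing edge. Consider such a batch, with the frontier in layer $d$. First reveal the batch's edges from permutations other than $\pi_d$. Let $\Sigma$ be the total length of the revealed paths that start at unused vertices of layer $d+1$. The frontier's conditional expected advance is at most $1+2\Sigma/w$.

No edge contributes to $\Sigma$ in two batches. Indeed, the first layer of the maximal revealed path containing an edge never increases, whereas $d$ strictly increases between such batches. The values of $\Sigma$ thus sum to at most $2V$. Summing the expected advances proves the claim. ∎

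**Proof for Theorem 3.** We list steps in the order in which ReZero processes them. Choose $m_{H+1}$ so that the first state has tier, pointer and flag all zero. Let $L=wJ$, and draw permutations as in Lemma F.

There are $M$ stages. Stage $d$ consists of groups $g=0,\dots,w-1$. For group $g$, independently draw *shares* $\sigma_1,\dots,\sigma_L\in\mathbb Z_w$, uniformly subject to $\sum_l\sigma_l=\pi_d(g)-g$. Build the group from Lemma E as follows.

1. One step fixes the tier-0 state with pointer $g$ and flag 0, and raises all other tier-0 states to tier 1. The next $J-1$ steps fix tier 0 and raise those other states to tier $J$.
2. Then come $L$ *hidden* steps, which fix tier $J$. On tier 0, the $l$-th adds $\sigma_l$ to the pointer and sets the flag to 1.
3. Finally, $J$ steps fix tier 0 and lower tier $J$ back to tier 0.

One further step at the end of the stage clears the flag. The flag ensures that exactly one group changes the pointer, so the stage applies $\pi_d$. The root values therefore determine the path of Lemma F.

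A stage has length $\Lambda=w(2J+L)+1=O(\Gamma^{7/2})$, and we take $M=H/\Lambda$. In all groups but one, the hidden steps are searched from tier $J$. Hence
$$W\le M\Big((2wJ+1)N+LN+wL\cdot\frac{2N}w\Big)\le6MLN .$$

We now turn a schedule with $R$ rounds into an algorithm for Lemma F. Divide the rounds into epochs of length $N'=\lfloor N/10\rfloor\ge N/11$. At the start of each epoch, ask for $\pi_d(g)$ for every new group whose $L$ hidden streams have all reached length $N'$.

By property 3, a share is needed only when its stream is read beyond entry $2N'$. Sample it uniformly at that moment, unless it is the last unsampled share of its group. In that case, all $L$ streams had length at least $N'$ when the epoch began. So $\pi_d(g)$ is already known and determines the share. Any $L-1$ shares are uniform and independent of the permutations, so this simulation has the correct distribution.

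The first epoch needs no batch, so $B\le R/N'$. Each requested value accounts for at least $LN'$ reads, so $V\le Q/(LN')$. Lemma F gives
$$M\le\frac{11\,\mathbb ER}N+\frac{44\,\mathbb EQ}{wLN}\le\frac{11\,\mathbb ER}N+\frac{264\,\Gamma M}w\le\frac{11\,\mathbb ER}N+\frac M2 .$$
Thus $\mathbb ER\ge MN/22=HN/(22\Lambda)$ on average over these instances, and hence on at least one of them. ∎
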